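\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,framed}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\sfB}{\mathsf{B}}
\newcommand{\sfC}{\mathsf{C}}
\newcommand{\rE}{\mathbb{E}}
\newcommand{\rP}{\mathbb{P}}
\newcommand{\PX}{\mathbf{P}_X}
\newcommand{\lbeta}{\underline{\beta}}
\newcommand{\ubeta}{\bar{\beta}}
\newcommand{\lrho}{\underline{\rho}}
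\newcommand{\urho}{\bar{\rho}}
\newcommand{\Poly}{\mathrm{Poly}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{Smoothness-Adaptive Contextual Bandits from Histograms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Gur, Momeni, and Wager showed that a non-parametric contextual bandit policy can adapt to unknown H\"older smoothness when payoffs are self-similar, although it cannot do so in general. We give a short proof of their adaptivity theorem, for all orders of smoothness and under the same assumptions, by changing how smoothness is estimated. Our policy builds one histogram per arm, measures its distance from piecewise polynomials, and takes a logarithm. The analysis uses Hoeffding's inequality and the equivalence of norms on polynomials. It needs neither local polynomial regression nor Lepski's method, and it lowers the cost of adaptation from a power of $\log T$ to a factor that diverges arbitrarily slowly. We also give a short proof of the accompanying impossibility theorem, with larger exponents.
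\end{abstract}

\section{Introduction}

In the contextual multi-armed bandit (MAB) problem, a decision maker repeatedly sees a covariate, picks an action, and learns the reward of that action alone. When payoff functions are non-parametric, the attainable regret is governed by their H\"older exponent $\beta$, and the policies that attain it take $\beta$ as an input \citep{RZ,PR,HKM}. \citet{GMW}, henceforth GMW, asked whether this input can be dropped. In general it cannot (their Theorem~3.1). Their main theorem (their Theorem~5.2) is that it can when payoffs are \emph{self-similar}: one may estimate $\beta$ early on, pass the estimate to any family of rate-optimal policies, and lose only a power of $\log T$ over a horizon of length $T$.

Nearly all the work in that theorem lies in estimating $\beta$. To see how the work can be avoided, suppose that the covariate is one-dimensional and $1<\beta\le2$. Cut $[0,1]$ into bins of length $h$. Smoothness says that on every bin the payoff is within $Lh^\beta$ of a straight line. Self-similarity says that on some bin no line does better, up to a constant factor. The largest distance to a line is therefore of order $h^\beta$, and its logarithm reveals $\beta$. Now, a distance changes by at most $\varepsilon$ when the function is moved by at most $\varepsilon$. We may thus replace the payoff by \emph{any} estimate with uniform error $o(h^\beta)$, even a step function. A histogram needs $h^{-O(1)}$ samples to be this accurate. That is far from efficient, but it is affordable, because $h$ may be an arbitrarily small power of $1/T$.

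\subsection{Main Contributions}

\textit{(1) A short proof of adaptivity.} Theorem~\ref{thm:main} proves the adaptivity theorem of GMW for differentiable and non-differentiable payoffs alike, with an unknown and possibly discontinuous covariate density. The proof is contained in \S\ref{app:nest}--\ref{app:main}, and uses no result of GMW.

GMW compare local polynomial regressions at two bandwidths, on a mesh of points, over successive sampling rounds in every bin. They must control the inverses of random design matrices, prove that the regressions concentrate both around the payoff and around its projection, pass from the mesh to the continuum, and bound stopping rounds from both sides. None of these steps is needed here, since the only statistics we analyze are averages over cells. The resulting regret bound is also smaller than theirs. We stress that we prove their guarantee for a policy with a new estimation sub-routine; we do not re-analyze the sub-routine of their \texttt{SACB} policy.

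\smallskip
\noindent\textit{(2) A short proof of impossibility.} Theorem~\ref{thm:lower}, which is independent of the rest, covers both parts of the impossibility theorem of GMW with one construction and improves both exponents. Its proof does without their inferior sampling rate and without concentration of covariate counts.

\subsection{Related Literature}

\noindent\textbf{Bandits with Self-Similar Payoffs.} \citet{QY} first used self-similarity in contextual bandits, for $\beta\le1$. We take from GMW the plan of estimating $\beta$, shifting the estimate downward, and calling a non-adaptive policy. Later work treats additive continuum-armed bandits \citep{CP}, transfer learning with $\beta\le1$ \citep{CCL}, dynamic pricing \citep{YJ}, and single-index rewards \citep{MC}, each up to logarithmic factors. Of these estimators, the closest to ours that we know of is that of \citet{YJ}. It already uses a fixed sampling phase and the logarithm of a uniform distance. That distance is between two piecewise polynomial regressions, fitted to uniformly sampled prices, so the analysis still rests on concentration for polynomial least squares. What we add is that the polynomial degree can be moved out of the regression and into a deterministic functional.

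\smallskip
\noindent\textbf{Smoothness Estimation.} Self-similarity originates in work on adaptive confidence sets \citep{PT,GN}. In that setting, \citet{Bull} estimates smoothness from $n$ observations to within $O(1/\log n)$, given the self-similarity constants. \citet{Arm} bounds the bias through the distance between estimates at two resolutions, and shows that confidence bands must pay a diverging penalty when the self-similarity constant is unknown. Reading smoothness from the logarithm of a single-scale statistic is also familiar; see, e.g., \citet{CDW}. Our comparison of a projection with a best approximation is Lebesgue's classical lemma \citep[see][]{DL}.

\smallskip
\noindent\textbf{Lower Bounds for Adaptation.} Hiding a rough bump where a low-regret policy rarely samples is the method of \citet{LC} and \citet{Had} for continuum-armed bandits. The shape of our bump is taken from GMW. Power-function payoffs and period-by-period testing appear in \citet{RZ}.

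\section{Problem Formulation}

\noindent\textbf{Rewards and Policies.} The triples $(X_t,Y_{1,t},Y_{2,t})\in[0,1]^d\times\{0,1\}^2$, $t=1,\dots,T$, are i.i.d.\ with an unknown law $\sfP$. We write $\PX$ for the law of $X_t$, and $f_k(x)=\rE[Y_{k,t}\mid X_t=x]$ for the payoff functions. In period $t$, a policy $\pi$ selects $\pi_t\in\{1,2\}$ as a measurable function of $T$, $X_t$, its past observations, and an independent random seed. It then observes $Y_{\pi_t,t}$.

\smallskip
\noindent\textbf{Performance.} The regret of $\pi$ is
\[
\cR^\pi(\sfP;T)=\rE\sum_{t=1}^T\Big(\max_k f_k(X_t)-f_{\pi_t}(X_t)\Big).
\]

\subsection{Model Assumptions}

As in GMW, $\lfloor\beta\rfloor$ is the largest integer \emph{strictly} below $\beta$. The class $\cH(\beta,L)$ consists of the $\lfloor\beta\rfloor$ times continuously differentiable functions $f$ on $[0,1]^d$ with
\[
|f(y)-f_x(y)|\le L\|y-x\|_\infty^\beta\qquad\text{for all }x,y\in[0,1]^d,
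\]
where $f_x$ is the Taylor polynomial of degree $\lfloor\beta\rfloor$ at $x$. For a function $g$ we write $\|g\|_{\sfB}=\sup_{x\in\sfB}|g(x)|$, and we omit $\sfB$ when it is the unit cube.

\begin{assumption}[Smoothness]\label{as:smooth}
$f_1,f_2\in\cH(\beta,L)$.
\end{assumption}
\begin{assumption}[Covariate distribution]\label{as:density}
$\PX$ has a density with values in $[\lrho,\urho]\subset(0,\infty)$.
\end{assumption}
\begin{assumption}[Margin condition]\label{as:margin}
$\PX\{0<|f_1-f_2|\le\delta\}\le C_0\delta^\alpha$ for all $0<\delta\le1$.
\end{assumption}

\noindent Let $\cP(\beta,\alpha,d)$ be the class of instances satisfying these assumptions, for fixed $L,C_0,\lrho,\urho$, and for $0<\alpha\le\max\{1,1/\beta\}$. The benchmark regret for known $\beta$ is $T^{\zeta(\beta,\alpha,d)}$, where
\[
\zeta(\beta,\alpha,d)=1-\frac{\beta(1+\alpha)}{2\beta+d}=\frac{\beta+d-\alpha\beta}{2\beta+d}.
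\]
An adaptive policy is told only that $\beta\in[\lbeta,\ubeta]$, where $0<\lbeta\le1$. The next lemma records how the H\"older classes are nested. All proofs are in the appendix.

\begin{lemma}[Lowering the exponent]\label{lem:nest}
Let $0<s\le\beta\le\ubeta$, and let $f\in\cH(\beta,L)$ take values in $[0,1]$. Then $f\in\cH(s,L')$, where $L'$ depends only on $L,\ubeta,d$. If $\lfloor s\rfloor=\lfloor\beta\rfloor$, then $f\in\cH(s,L)$.
\end{lemma}

\section{Impossibility of Adaptation for General Payoffs}

A policy that is rate optimal over a smooth class may have to pay for this over a rougher class. As in the proof of GMW, the margin constant $C_0$ is taken large enough to admit the instances that we construct.

\begin{theorem}[Cost of rate optimality over a smoother class]\label{thm:lower}
Let $0<\beta\le1$, $\gamma>\beta$, and $0<\alpha\le\max\{1,1/\gamma\}$, and let $C_0$ exceed a constant that depends only on $\beta,\gamma,\alpha,d,L$. Put $a=\alpha$ if $\alpha\gamma\le1$, and $a=1$ otherwise. If the worst-case regret of $\pi$ over $\cP(\gamma,\alpha,d)$ is $O(T^{\zeta(\gamma,\alpha,d)})$, then for some $c>0$ and all large $T$,
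\[
\sup_{\sfP\in\cP(\beta,\alpha,d)}\cR^\pi(\sfP;T)\ge cT^{\eta},\qquad
\eta=1-\frac{\beta+d}{\beta+d-a\beta}\,\zeta(\gamma,\alpha,d).
\]
Moreover:
\begin{enumerate}
\item (At most Lipschitz smooth) If $\gamma\le1$, then $\eta>\eta_1:=1-\dfrac{(\beta+d)(2\gamma+d-\alpha\gamma)}{(2\gamma+d)(2\beta+d-\alpha\beta)}$.
\item (At least Lipschitz smooth) If $\beta=1$, then $\eta>\eta_2:=\dfrac{\alpha\gamma}{2\gamma+d}$.
\end{enumerate}
\end{theorem}

\noindent The numbers $\eta_1$ and $\eta_2$ are the exponents in the two parts of Theorem~3.1 of GMW.

\begin{example}[Failure of adaptation]
Let $d=1$. For $\gamma=0.15$, $\beta=\gamma/2$, and $\alpha=1/\gamma$, the benchmark exponent is $0.5$, while $\eta_1\approx0.618$ and $\eta\approx0.784$. For $\alpha=\beta=1<\gamma$, the benchmark exponent is $\frac13$, while $\eta_2=\frac{\gamma}{2\gamma+1}$ and $\eta=\frac{2\gamma-1}{2\gamma+1}$.
\end{example}

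\subsection{Key Ideas in the Proof of Theorem~\ref{thm:lower}}

We start from a smooth instance in which arm~1 is inferior by a multiple of $x_1^{1/a}$. The region where this gap is of order $w^\beta$ holds many cubes of side $w$. Every pull of arm~1 there adds to the regret, so one cube is sampled too rarely to detect a bump that makes arm~1 the better choice. Both instances belong to the rougher class. It is therefore enough to bound the \emph{sum} of their regrets, which one testing inequality does.

\section{Self-Similar Payoffs}

\subsection{The Self-Similarity Condition}

Let $p=\lfloor\ubeta\rfloor$, and let $\Poly(p)$ be the space of polynomials of degree at most $p$ in $d$ variables. Let $\cB_l$ be the collection of closed dyadic cubes of side $2^{-l}$ in $[0,1]^d$, which we call \emph{bins}. For a bin $\sfB$, let $\Gamma_\sfB$ be the orthogonal projection onto $\Poly(p)$ in $L_2(\PX(\cdot\mid\sfB))$.

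\begin{definition}[Self-similar instances]
For $b>0$ and $l_0\ge0$, the class $\cP^{\mathrm{ss}}(\beta,\alpha,d,b,l_0)$ consists of the instances in $\cP(\beta,\alpha,d)$ that satisfy
\begin{equation}\label{eq:ss}
\max_{k}\max_{\sfB\in\cB_l}\|f_k-\Gamma_\sfB f_k\|_\sfB\ge b\,2^{-l\beta}\qquad\text{for all integers }l\ge l_0.
\end{equation}
\end{definition}

\noindent GMW impose \eqref{eq:ss} for every integer base and every degree from $\lfloor\beta\rfloor$ to $\lfloor\ubeta\rfloor$. (Their projection also involves a kernel, which equals one throughout the bin.) Our class therefore contains theirs.

\subsection{Self-Similarity as a Distance from Polynomials}

The projection $\Gamma_\sfB$ depends on the unknown law $\PX$. We replace it by a quantity that does not. Define the \emph{roughness} of a pair $g=(g_1,g_2)$ of bounded functions by
\[
E_l(g)=\max_k\max_{\sfB\in\cB_l}\ \inf_{Q\in\Poly(p)}\|g_k-Q\|_\sfB .
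\]
The triangle inequality gives, for any two pairs $g$ and $g'$, continuous or not,
\begin{equation}\label{eq:lip}
|E_l(g)-E_l(g')|\le\max_k\|g_k-g'_k\|.
\end{equation}

\begin{prop}[Roughness of self-similar payoffs]\label{prop:rough}
There is $b'>0$, depending only on $b,\ubeta,d,\lrho,\urho$, such that the payoffs $f=(f_1,f_2)$ of any instance in $\cP^{\mathrm{ss}}(\beta,\alpha,d,b,l_0)$ with $\beta\le\ubeta$ satisfy
\[
b'\,2^{-l\beta}\le E_l(f)\le L\,2^{-l\beta}\qquad\text{for all integers }l\ge l_0.
\]
\end{prop}

\section{Adaptivity to Smoothness}

\subsection{Performance with Self-Similar Payoffs}

The \emph{Histogram Plug-In} (\texttt{HPI}) policy, specified in \S\ref{sec:policy}, computes an estimate $\tilde\beta$ from the roughness of two histograms. It lowers this estimate slightly, to $\hat\beta$, and then runs a non-adaptive policy $\pi_0(\hat\beta)$.

\begin{theorem}[Smoothness estimation]\label{thm:est}
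There are $\theta,K,T_0>0$, depending only on $\lbeta,\ubeta,d,L,\lrho,\urho,b,l_0$, with the following property. For all $T\ge T_0$, $\beta\in[\lbeta,\ubeta]$, and $\sfP\in\cP^{\mathrm{ss}}(\beta,\alpha,d,b,l_0)$, the \texttt{HPI} policy computes $\tilde\beta$ within $KT^{\lbeta/(2\ubeta+d)}<T$ periods, and
\[
\rP\Big\{|\tilde\beta-\beta|\le\frac{K}{\log T}\Big\}\ge1-\exp(-T^\theta).
\]
\end{theorem}

\noindent The main theorem follows from this estimate.

\begin{theorem}[Adaptivity with self-similar payoffs]\label{thm:main}
Let $\{\pi_0(s)\}_{s\in[\lbeta,\ubeta]}$ be policies such that, for all $s\in[\lbeta,\ubeta]$, $0<\alpha\le\max\{1,1/s\}$, and $T\ge3$,
\begin{equation}\label{eq:input}
\sup_{\sfP\in\cP(s,\alpha,d)}\cR^{\pi_0(s)}(\sfP;T)\le\bar C_0(\log T)^{\iota_0(s,\alpha,d)}\,T^{\zeta(s,\alpha,d)},
\end{equation}
where $\iota_0\ge0$. Let $\pi$ be the \texttt{HPI} policy with these inputs and with any sequence $\omega_T\to\infty$ such that $1\le\omega_T\le\log T$. Fix $\beta\in[\lbeta,\ubeta]$, $0<\alpha\le\max\{1,1/\beta\}$, $b>0$, and $l_0\ge0$. Then there is $\bar C$ such that for all $T\ge3$,
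\begin{equation}\label{eq:main}
\sup_{\sfP\in\cP^{\mathrm{ss}}(\beta,\alpha,d,b,l_0)}\cR^\pi(\sfP;T)\le\bar C\,\omega_T^{2(1+\alpha)/d}\,(\log T)^{\iota_T}\,T^{\zeta(\beta,\alpha,d)}.
\end{equation}
Here $\iota_T=\sup_{s\in I_T}\iota_0(s,\alpha,d)$ and $I_T=\big[\beta-\frac{2\log\omega_T}{\log T},\,\beta\big]\cap[\lbeta,\ubeta]$.
\end{theorem}

\noindent For rate-optimal inputs, that is, for $\iota_0=0$, the cost of adaptation is $\omega_T^{2(1+\alpha)/d}$, which may diverge as slowly as one wishes. Even the largest choice of $\omega_T$ gives the bounds in Theorems~5.1 and~5.2 of GMW.

\begin{corollary}[The bounds of GMW]\label{cor:gmw}
In the setting of Theorem~\ref{thm:main}, put
\[
\delta_T=\frac{3(2\ubeta+d)^2\log\log T}{(\lbeta+d-1)\log T},\qquad
\kappa=\frac{3d(\alpha+1)(2\ubeta+d)^2}{(2\beta+d)(\beta+d)(\lbeta+d-1)},
\]
and $\beta_T=\max\{\lbeta,\beta-\delta_T\}$. For large $T$, one has $\hat\beta\in[\beta_T,\beta]$ with probability at least $1-\exp(-T^\theta)$. If $\iota_0(\cdot,\alpha,d)$ is non-increasing or left-continuous, then the left side of \eqref{eq:main} is
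\[
O\big((\log T)^{\kappa+\iota_0(\beta_T,\alpha,d)}\,T^{\zeta(\beta,\alpha,d)}\big).
\]
\end{corollary}

\noindent Some such convention on $\iota_0$ is implicit in GMW. They run the input policy at a random point of $[\beta_T,\beta]$, but evaluate $\iota_0$ at the left endpoint. The exponent that they use in applications, $0$ for $s\le1$ and $(2s+d)/(2s)$ for $s>1$, is left-continuous.

\begin{remark}[Input policies]
The proof invokes \eqref{eq:input} only for $s\in I_T$, and only at the true instance. Any side condition that an input policy needs therefore passes unchanged to the conclusion. In particular, one may use the inputs that GMW use: \texttt{ABSE} \citep{PR} for $s\le1$, and \texttt{SmoothBandit} \citep{HKM}, with its condition on decision regions, for $s>1$.
\end{remark}

\begin{remark}[Constants]\label{rem:const}
The constant $\bar C$ depends only on $\bar C_0$, the sequence $(\omega_T)$, the parameters listed in Theorem~\ref{thm:est}, and, when $\beta>1$, on $\beta-\lfloor\beta\rfloor$. It is uniform in $\beta$ if \eqref{eq:input} holds with the constant $L'$ of Lemma~\ref{lem:nest} in place of $L$. Divergence of $\omega_T$ is used only to ensure that $\log\omega_T\ge K$ for large $T$. If bounds on $L,b,\lrho,\urho$ are known, then a constant $\omega_T$ suffices, and adaptation with rate-optimal inputs costs only a constant factor.
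\end{remark}

\subsection{The HPI Policy}\label{sec:policy}

The policy uses a bin side $h$, a finer cell side $1/M$, and $n$ samples per arm. Set
\begin{gather*}
r=\Big\lceil\frac{\ubeta+1}{\lbeta}\Big\rceil,\qquad
\theta=\frac{\lbeta}{r(2d+3)(2\ubeta+d)},\\
l=\lceil\theta\log_2T\rceil,\qquad h=2^{-l},\qquad M=h^{-r},\qquad n=M^{2d+3}.
\end{gather*}
The choice of $M$ makes the bias of a histogram $O(h^{\ubeta+1})$. The choice of $n$ does the same for its noise, and the choice of $\theta$ keeps $n$ within the smallest benchmark regret.

\begin{framed}
\noindent\textbf{Algorithm 1: Histogram Plug-In (\texttt{HPI})}\\
\textbf{Input:} $T$, $d$, $\lbeta$, $\ubeta$, policies $\{\pi_0(s)\}$, and an under-smoothing factor $\omega_T$.
\begin{enumerate}
\item \textbf{Sampling.} Pull arm 1 for $n$ periods, and then arm 2 for $n$ periods. (Stop if period $T$ is reached.)
\item \textbf{Estimation.} Partition $[0,1]^d$ into $M^d$ cubic cells of side $1/M$. On each cell, let $\hat f_k$ be the average reward observed there from arm $k$, or $0$ if there is none. Set
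\[
\tilde\beta=\frac{\log E_l(\hat f_1,\hat f_2)}{\log h}\qquad(\tilde\beta=+\infty\text{ if the roughness is }0).
\]
\item \textbf{Hand-over.} Let $\hat\beta$ be $\tilde\beta-\frac{\log\omega_T}{\log T}$, truncated to $[\lbeta,\ubeta]$. In the remaining periods, follow a fresh copy of $\pi_0(\hat\beta)$ tuned for horizon $T$.
\end{enumerate}
\end{framed}

\noindent When $\ubeta\le1$, the roughness is half the largest oscillation of a histogram over a bin. In general, it is found by solving one finite-dimensional convex problem per bin and arm.

\section{Concluding Remarks}

\noindent\textbf{Summary and Implications.} Under self-similarity, the smoothness exponent can be read from a distance, and a distance is stable under uniform error. Any estimator whose uniform error decays at some polynomial rate, with high enough probability, can therefore be used to adapt. We chose the histogram because it is the easiest to analyze.

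\smallskip
\noindent\textbf{Avenues for Future Research.} Our parameters are chosen for a short proof. They make $T_0$ and $\bar C$ very large, and we make no claim about practical horizons. We also do not know whether a diverging cost is necessary when $b$ is unknown, as it is for confidence bands \citep{Arm}, or whether the exponent $\eta$ in Theorem~\ref{thm:lower} is sharp when it exceeds $\zeta(\beta,\alpha,d)$.

\appendix
\section{Proofs of main results}

We use three standard facts.
\begin{itemize}
\item \emph{Equivalence of norms.} Since $\Poly(p)$ is finite-dimensional, there is $A=A(p,d)$ such that
\begin{equation}\label{eq:norms}
\max_{|\nu|\le p}\|D^\nu Q\|\le A\,\|Q\|_{L_2([0,1]^d)}\qquad\text{for all }Q\in\Poly(p).
\end{equation}
\item \emph{Hoeffding's inequality} \citep{Hoef}. If $Z_1,\dots,Z_n$ are i.i.d., lie in an interval of length $2$, and have mean at most $-\mu<0$, then $\rP\{\sum_iZ_i\ge0\}\le\exp(-n\mu^2/2)$.
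\item \emph{The Bretagnolle--Huber inequality} \citep[Lemma~2.6]{Tsy}, needed only in \S\ref{app:lower}. For probability measures $\rP,\rP'$ and any event $G$, one has $\rP(G)+\rP'(G^c)\ge\frac12\exp(-\KL(\rP,\rP'))$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Step 1 (The instances).} The hypotheses give $\alpha\le a\le1/\beta$. Put
\[
w=T^{-\zeta(\gamma,\alpha,d)/(\beta+d-a\beta)},\qquad\sigma=w^{a\beta},\qquad\Lambda=2^{2+1/a},\qquad g_0(x)=-x_1^{1/a}.
\]
Since $\zeta(\gamma,\alpha,d)>0$, we have $w\le\sigma\le\frac12$ for large $T$. The slab $\{x\in[0,1]^d:\sigma\le x_1\le2\sigma\}$ then contains at least $2^{-d}\sigma w^{-d}$ cubes of side $w$ with disjoint interiors. On this slab, $w^\beta\le-g_0\le\Lambda w^\beta/4$.

Let $\psi(u)=\mathrm{sign}(u)|u|^\beta$. For each of these cubes $H$, with center $z$, define
\[
\phi(x)=\Lambda\,\psi\big(\tfrac w4-\|x-z\|_\infty\big),\qquad
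g_H=\begin{cases}\max\{g_0,\phi\}&\text{on }H,\\ g_0&\text{elsewhere.}\end{cases}
\]
On the boundary of $H$ we have $\phi\le-\Lambda w^\beta/4\le g_0$, so $g_H=g_0$ there. Moreover,
\begin{equation}\label{eq:bump}
0\le g_H-g_0\le2\Lambda w^\beta,\qquad\text{and}\qquad g_H\ge w^\beta/2\ \text{ on }H'=\{x:\|x-z\|_\infty\le w/8\}.
\end{equation}
The instances $\sfP_0$ and $\sfP_H$ have uniform covariates and $f_2=\frac12$. Their first payoffs are $\frac12+\lambda g_0$ and $\frac12+\lambda g_H$, for a constant $\lambda\le1/(4\Lambda)$ chosen next. All these payoffs lie in $[\frac14,\frac34]$.

\paragraph{Step 2 (Smoothness and margin).} The function $g_0$ is either linear or a power with exponent at least $\gamma$. It is therefore H\"older of both orders $\gamma$ and $\beta$. The function $\psi$ is $\beta$-H\"older with constant $2$. Hence $g_H-g_0$, which equals $(\phi-g_0)_+$ on $H$ and vanishes on the boundary and outside, is $\beta$-H\"older with a constant independent of $w$. Fix $\lambda$, independently of $T$, so small that the H\"older constants of the payoffs are at most $L$.

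Let $g$ be $g_0$ or $g_H$, and let $0<\delta\le1$. If $|g(x)|\le\delta$, then either $x_1\le\delta^a$, or $x\in H$ and $\|x-z\|_\infty$ is within $\delta^{1/\beta}$ of $w/4$. The set $\{|g|\le\delta\}$ thus has volume at most $\delta^a+4d\delta^{1/\beta}\le(1+4d)\delta^\alpha$. The last bound holds trivially for $\delta>1$ as well. So Assumption~\ref{as:margin} holds whenever $C_0\ge(1+4d)\lambda^{-\alpha}$. We conclude that $\sfP_0\in\cP(\gamma,\alpha,d)$ and $\sfP_0,\sfP_H\in\cP(\beta,\alpha,d)$.

\paragraph{Step 3 (A rarely sampled cube).} Let $\rP_0$ and $\rP_H$ be the joint laws of the seed and the observed history under the two instances. Let $N_H$ count the pulls of arm~1 with $X_t\in H$. Then
\[
\lambda w^\beta\sum_H\rE_0N_H\le\cR^\pi(\sfP_0;T)=O(T^{\zeta(\gamma,\alpha,d)}).
\]
Averaging over the cubes, we find one with
\[
w^{2\beta}\,\rE_0N_H=O\big(T^{\zeta(\gamma,\alpha,d)}\,w^{\beta+d-a\beta}\big)=O(1).
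\]
The divergence between Bernoulli laws with means $u,v\in[\frac14,\frac34]$ is at most $\frac{(u-v)^2}{v(1-v)}\le\frac{16}3(u-v)^2$. The chain rule and \eqref{eq:bump} now give
\[
\KL(\rP_0,\rP_H)\le\tfrac{16}{3}(2\lambda\Lambda w^\beta)^2\,\rE_0N_H\le C,
\]
with $C$ independent of $T$.

\paragraph{Step 4 (Adding the two regrets).} For $x\in H'$, let $G_{t,x}$ be the event that $\pi$ would select arm~1 in period $t$ if $X_t=x$. This event depends only on the seed and the history before $t$, which are independent of $X_t$. On $H'$, arm~1 loses at least $\lambda w^\beta/2$ under $\sfP_0$, and arm~2 loses at least that much under $\sfP_H$. By the Bretagnolle--Huber inequality,
\[
\cR^\pi(\sfP_0;T)+\cR^\pi(\sfP_H;T)\ge\frac{\lambda w^\beta}2\sum_{t=1}^T\int_{H'}\big[\rP_0(G_{t,x})+\rP_H(G_{t,x}^c)\big]\,dx\ge\frac{\lambda e^{-C}}{4^{d+1}}\,Tw^{\beta+d}.
\]
Since $Tw^{\beta+d}=T^\eta$ and both instances lie in $\cP(\beta,\alpha,d)$, the lower bound follows.

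\paragraph{Step 5 (Comparing exponents).} The function $F(u)=(d+u\gamma)/(d+u\beta)$ is strictly increasing for $u\ge1-\alpha$. If $\alpha\gamma\le1$, then
\[
\eta=1-\frac{\beta+d}{2\gamma+d}F(1-\alpha)>1-\frac{\beta+d}{2\gamma+d}F(2-\alpha)=\eta_1 .
\]
This proves Part~1, where $\alpha\gamma\le1$ always holds. In Part~2 we have $\alpha\le1=\beta$, so $\beta+d\le2\beta+d-\alpha\beta$ and $\eta_1\ge\eta_2$. This settles the case $\alpha\gamma\le1$. If $\alpha\gamma>1$, then $a=1$ and
\[
(2\gamma+d)\,\eta=2\gamma-1-(1+\tfrac1d)(1-\alpha)\gamma\ge2\alpha\gamma-1>\alpha\gamma ,
\]
as required. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:nest}}\label{app:nest}

Since $\|y-x\|_\infty\le1$, we have $|f(y)-f_x(y)|\le L\|y-x\|_\infty^s$. This proves the second claim. It also gives $\|f_x\|\le1+L$, so by \eqref{eq:norms} the derivatives $D^\nu f(x)=D^\nu f_x(x)$, $|\nu|\le\lfloor\beta\rfloor$, are bounded by $A(1+L)$. The terms of $f_x$ of degree above $\lfloor s\rfloor$ have degree at least $s$. Since $\sum_\nu1/\nu!=e^d$, deleting them changes $f_x(y)$ by at most $e^dA(1+L)\|y-x\|_\infty^s$. Take $L'=L+e^dA(1+L)$. \hfill$\blacksquare$

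\subsection{Proof of Proposition~\ref{prop:rough}}

For the upper bound, take $Q$ to be the Taylor polynomial of $f_k$ at any point of $\sfB$.

For the lower bound, note that the density of $\PX(\cdot\mid\sfB)$ is at least $\lrho/\urho$ times the uniform density on $\sfB$. Rescaling \eqref{eq:norms} to $\sfB$, with $\nu=0$, gives $\|Q\|_\sfB\le A'\|Q\|_{L_2(\PX(\cdot\mid\sfB))}$ for all $Q\in\Poly(p)$, where $A'=A(\urho/\lrho)^{1/2}$. An orthogonal projection does not increase the $L_2$ norm, so $\|\Gamma_\sfB g\|_\sfB\le A'\|g\|_\sfB$ for all continuous $g$. Hence, for every $Q\in\Poly(p)$,
\[
\|f_k-\Gamma_\sfB f_k\|_\sfB=\|(f_k-Q)-\Gamma_\sfB(f_k-Q)\|_\sfB\le(1+A')\|f_k-Q\|_\sfB .
\]
By \eqref{eq:ss}, the claim holds with $b'=b/(1+A')$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:est}}

Since $T^\theta\le1/h\le2T^\theta$, sampling lasts $2n=2h^{-r(2d+3)}=O(T^{\lbeta/(2\ubeta+d)})$ periods.

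\paragraph{Step 1 (The histograms are uniformly accurate).} Fix an arm $k$ and a cell $\sfC$, and put $m=\rE[f_k(X_t)\mid X_t\in\sfC]$. Let $(X_i,Y_i)$ be the $n$ samples from arm $k$. For either choice of sign, the variables
\[
Z_i^{\pm}=\big(\pm(Y_i-m)-1/M\big)\,\mathbf 1\{X_i\in\sfC\}
\]
are i.i.d., lie in an interval of length $2$, and have mean $-\PX(\sfC)/M\le-\lrho M^{-d-1}$. By Hoeffding's inequality and $n=M^{2d+3}$, their sum is negative except with probability $\exp(-\lrho^2M/2)$ at most. If both sums are negative, then the cell contains a sample and its average is within $1/M$ of $m$. By Lemma~\ref{lem:nest} with $s=\lbeta\le1$, we also have $|f_k-m|\le L'M^{-\lbeta}$ on $\sfC$. A union bound shows that
\begin{equation}\label{eq:hist}
\max_k\|\hat f_k-f_k\|\le(1+L')M^{-\lbeta}\le(1+L')h^{\beta+1}
\end{equation}
fails with probability at most $4M^d\exp(-\lrho^2M/2)$. Since $M\ge T^{2\theta}$, this is at most $\exp(-T^\theta)$ for large $T$.

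\paragraph{Step 2 (Taking logarithms).} Let $T$ be so large that $l\ge l_0$ and $(1+L')h\le b'/2$. When \eqref{eq:hist} holds, \eqref{eq:lip} and Proposition~\ref{prop:rough} give
\[
b'/2\le h^{-\beta}E_l(\hat f_1,\hat f_2)\le L+b'/2 .
\]
The middle term equals $h^{\tilde\beta-\beta}$, so $|\tilde\beta-\beta|\log(1/h)$ is bounded by a constant. The claim follows because $\log(1/h)\ge\theta\log T$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Regret never exceeds $T$, so by enlarging $\bar C$ we may assume that $T$ is large. In particular, assume that $T\ge T_0$, that $\log\omega_T\ge K$, and that $\lfloor s\rfloor=\lfloor\beta\rfloor$ for all $s\in I_T$. The last condition eventually holds because $\lfloor\beta\rfloor<\beta$, and it always holds if $\beta\le1$. By Lemma~\ref{lem:nest}, it ensures that $\sfP\in\cP(s,\alpha,d)$ for all $s\in I_T$. (It is not needed if \eqref{eq:input} holds with $L'$, which gives the uniformity in Remark~\ref{rem:const}.) Also, $\alpha\le\max\{1,1/s\}$ for these $s$.

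By Theorem~\ref{thm:est}, $\hat\beta\in I_T$ with probability at least $1-\exp(-T^\theta)$. The data after period $2n$ are independent of $\hat\beta$, and stopping $\pi_0(\hat\beta)$ early can only reduce its regret. Conditioning on $\hat\beta$ and applying \eqref{eq:input}, we obtain
\[
\cR^\pi(\sfP;T)\le2n+T\exp(-T^\theta)+\bar C_0(\log T)^{\iota_T}\sup_{s\in I_T}T^{\zeta(s,\alpha,d)} .
\]
Since $\alpha\beta\le\max\{1,\beta\}$, we have $\zeta(\beta,\alpha,d)\ge\lbeta/(2\ubeta+d)$, so the first term is $O(T^{\zeta(\beta,\alpha,d)})$. The second term is bounded. For the third, every $s\in I_T$ satisfies
\[
\zeta(s,\alpha,d)-\zeta(\beta,\alpha,d)=\frac{(1+\alpha)\,d\,(\beta-s)}{(2\beta+d)(2s+d)}\le\frac{2(1+\alpha)}{d}\cdot\frac{\log\omega_T}{\log T}.
\]
Hence $T^{\zeta(s,\alpha,d)}\le\omega_T^{2(1+\alpha)/d}\,T^{\zeta(\beta,\alpha,d)}$, which proves \eqref{eq:main}. \hfill$\blacksquare$

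\subsection{Proof of Corollary~\ref{cor:gmw}}

Since $\lbeta+d-1\le d$ and $\beta\le\ubeta$, we have $\delta_T\ge3\log\log T/\log T$ and $\kappa\ge3(1+\alpha)$. As $\omega_T\le\log T$, the first inequality gives $I_T\subseteq[\beta_T,\beta]$, and the claim about $\hat\beta$ follows from \S\ref{app:main}. Under either condition on $\iota_0$, we have $\iota_T\le\iota_0(\beta_T,\alpha,d)+1$ for large $T$. The regret bound now follows from \eqref{eq:main}, because $2(1+\alpha)/d+1\le\kappa$. \hfill$\blacksquare$

\end{document}
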